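\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,algpseudocode}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Corollary}[Theorem]{{\bf Corollary}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Algorithm}{{\bf Algorithm}}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Attainable accuracy of hybrid decompositions]{Attainable accuracy of hybrid CUR-type decompositions of tensors}
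\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hybrid CUR-type decomposition keeps the original fibers of a tensor in $t$ of its $d$ modes. We ask how accurate it can be when its core is stored with unit roundoff $u$. For tensors of multilinear rank at most $(r,\ldots,r)$, $r\geq3$, and for $t\geq2$, the smallest relative error that can be guaranteed is $\min\{1,\sqrt r\,u^{1/t}\}$, up to absolute constants. It is attained by a truncated version of the hybrid algorithm. The exponent $1/t$ remains the same if the core is chosen optimally among all floating-point tensors.
We also find the exact exponent for finely sampled functions $1/(b+x_1+\cdots+x_d)$. For the Hilbert tensor, $b=0$, it equals $1/2$ for every $t\geq2$. For $b>0$ it is a ratio of elliptic integrals, which tends to $\frac2\pi\arcsin(1/\sqrt t)$ as $b\to0$.
\end{abstract}

\maketitle

\section{Introduction}

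Let $A\in\R^{m\times n}$, let $C$ consist of some of its columns, and let $R$ consist of some of its rows. The CX and CUR approximations,
$$A\approx CX \quad \text{and} \quad A\approx CUR,$$
describe $A$ in terms of its own data. Both are special cases of the hybrid CUR-type decomposition introduced by Begovi\'c Kova\v{c} in~\cite{Beg}. There, a tensor $\calA$ of order $d$ is approximated by
\begin{equation}\label{hybrid}
\hat{\calA}=\calS\times_1C_1\cdots\times_tC_t\times_{t+1}U_{t+1}\cdots\times_dU_d,
\end{equation}
where the columns of $C_i$ are mode-$i$ fibers of $\calA$, while the matrices $U_j$ are free and are usually obtained by SVD. For $t=0$ this is the truncated HOSVD~\cite{DDV}, and for $t=d$ it is the higher order interpolatory decomposition~\cite{Sai}.

In exact arithmetic, preserving the fibers in one more mode is not expensive. In the error bound from~\cite{Beg} it changes one term of a sum. In~\cite{CK} it is shown that, even for $t=d$, one can get within the factor $\sqrt{r_1+\cdots+r_d+d}$ of the best error of multilinear rank $(r_1,\ldots,r_d)$. Randomized hybrid algorithms are studied in~\cite{CWX}.

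In finite precision, CX and CUR are known to behave differently. In~\cite[Remark~2.3]{VM} the authors point out that the ill-conditioning of $C$ and $R$ can spoil the accuracy of CUR. The same effect for Cauchy kernels is discussed in~\cite{Mou}, and a finite precision analysis of DEIM-CUR is given in~\cite{TC}. The usual remedy is to give up the explicit middle factor, and to work with orthonormal bases or with a factored core~\cite{ADM,PN,Epp}. A stabilized Nystr\"om method for the Tucker format is developed in~\cite{BR}, and the sensitivity of tensor train representations to perturbations of their cores is studied in~\cite{BK}. These works deal with particular algorithms and representations. We are not aware of a result that determines the accuracy of the format~\eqref{hybrid} itself, over all choices of fibers and cores, even for matrices.

\textbf{Motivation for the question:}
The entries of $\calS$ are the coefficients with which the original fibers are combined. Therefore, if the decomposition is to be read in terms of these fibers, $\calS$ has to be written down. How many correct digits can~\eqref{hybrid} have when $\calS$ is stored with unit roundoff $u$, and how does this depend on $t$?

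We show that, in the worst case, the number of correct digits is divided by $t$. The attainable relative error is of order $\sqrt r\,u^{1/t}$, and the upper and lower bounds agree up to an absolute constant. Thus, the advantage of a small $t$ is much larger than the bounds in exact arithmetic suggest. For example, there is a tensor of order six with four-digit integer entries for which every decomposition with $t=6$, distinct fibers, and a double precision core has a relative error above $4\cdot10^{-5}$.

Function-related tensors follow other laws. The Hilbert tensor with entries $1/(i_1+\cdots+i_d)$, which is the first test example in~\cite{Beg}, loses half of the digits for $t=2$, and further modes do not change the exponent. For the function $1/(b+x_1+\cdots+x_d)$ with $b>0$ the exponent is a harmonic measure, and it decreases with every additional mode.

In Section~\ref{sec:prelim} we fix the notation and define the attainable accuracy. The algorithm, its error analysis, and the worst-case lower bounds are in Section~\ref{sec:alg}. Function-related tensors are treated in Section~\ref{sec:function}, and matrices in Section~\ref{sec:matrix}.

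\section{Preliminaries and notation}\label{sec:prelim}

All tensors are real, and the notation follows~\cite{KB}. The mode-$i$ \emph{unfolding} $A_{(i)}$ of $\calA\in\R^{n_1\times\cdots\times n_d}$ has the mode-$i$ fibers of $\calA$ as its columns, and $\calA\times_iM$ is the tensor with the mode-$i$ unfolding $MA_{(i)}$. Absolute values and inequalities between tensors are understood entrywise. The root mean square of the entries is
$$\rms(\calA)=(n_1\cdots n_d)^{-1/2}\|\calA\|_F.$$
For given ranks $r_1,\ldots,r_d$ we set
$$\tau_j^2=\sum_{l>r_j}\sigma_l^2(A_{(j)}), \quad 1\leq j\leq d,$$
where $\sigma_l$ denotes the $l$th singular value. If $U_j$ contains the leading $r_j$ left singular vectors of $A_{(j)}$, then by~\cite{DDV},
\begin{equation}\label{hosvd}
\|\calA-\calA\times_{t+1}U_{t+1}U_{t+1}^T\cdots\times_dU_dU_d^T\|_F^2\leq\sum_{j=t+1}^d\tau_j^2.
\end{equation}

\subsection{Hybrid decomposition with a rounded core}

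Let $\calA\neq0$ and $1\leq t\leq d$. A \emph{$t$-hybrid representation} is an expression~\eqref{hybrid} in which $C_i$ consists of any number of mode-$i$ fibers of $\calA$, while $\calS$ and the matrices $U_j$ are arbitrary. We denote the right-hand side of~\eqref{hybrid} by $\Psi(\calS)$. For $0<u<1$, the \emph{guaranteed error} of the representation is
$$e_u=\max\big\{\|\calA-\Psi(\calS+\Delta\calS)\|_F : |\Delta\calS|\leq u|\calS|\big\}.$$
It bounds the error after the core is rounded with unit roundoff $u$. Only the storage of the core is modeled, and all other operations are taken to be exact. Set
$$\mu(\calS)=\max\{\|\Psi(\calD)\|_F : |\calD|\leq|\calS|\}.$$
Since $\Delta\calS$ and $-\Delta\calS$ are admissible together, the triangle inequality gives
\begin{equation}\label{twosided}
\max\big\{\|\calA-\hat\calA\|_F,\,u\mu(\calS)\big\}\leq e_u\leq\|\calA-\hat\calA\|_F+u\mu(\calS).
\end{equation}
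The value $e_u$ does not change if a column of $C_i$ is multiplied by a nonzero number and the corresponding part of $\calS$ is divided by it. Hence, we may work with scaled fibers and move the scaling factors to the core before it is rounded.

The \emph{attainable accuracy} is
$$\varepsilon_t(\calA,u)=\inf\frac{e_u}{\|\calA\|_F},$$
where the infimum is taken over all $t$-hybrid representations, of all sizes. The zero core shows that $\varepsilon_t\leq1$. A matrix of fibers can be used as a free factor, so
\begin{equation}\label{monotone}
\varepsilon_1(\calA,u)\leq\varepsilon_2(\calA,u)\leq\cdots\leq\varepsilon_d(\calA,u).
\end{equation}
In all our upper bounds the matrices $U_j$ have orthonormal columns.

\section{Truncated hybrid algorithm}\label{sec:alg}

The core used in~\cite{Beg} is
\begin{equation}\label{oldcore}
\calS=\calA\times_1C_1^+\cdots\times_tC_t^+\times_{t+1}U_{t+1}^T\cdots\times_dU_d^T.
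\end{equation}
It applies the pseudoinverse of $C_t\otimes\cdots\otimes C_1$, whose singular values are the products
$$\sigma_\bk=\sigma_{k_1}(C_1)\cdots\sigma_{k_t}(C_t), \quad \bk=(k_1,\ldots,k_d).$$
We truncate these products at the level $u$. Truncated SVD is the standard way to balance the residual against the size of the coefficients, see~\cite{AH}. Here it requires only the SVDs of the individual factors.

\begin{Algorithm}\label{alg}
\hrule\vspace{1ex}
\emph{Truncated hybrid algorithm}
\vspace{0.5ex}\hrule\vspace{0.5ex}
\begin{algorithmic}
\For{$i=1,\ldots,t$}
\State Select a matrix $C_i$ of scaled mode-$i$ fibers, with $\|C_i\|_2=1$.
\State Compute the compact SVD $C_i=Q_i\Sigma_iZ_i^T$.
\EndFor
\For{$j=t+1,\ldots,d$}
\State Let $U_j$ hold the leading $r_j$ left singular vectors of $A_{(j)}$.
\EndFor
\State $\calG=\calA\times_1Q_1^T\cdots\times_tQ_t^T\times_{t+1}U_{t+1}^T\cdots\times_dU_d^T$
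\State Set $g'_\bk=g_\bk/\sigma_\bk$ if $\sigma_\bk\geq u$, and $g'_\bk=0$ otherwise.
\State $\calS=\calG'\times_1Z_1\cdots\times_tZ_t$
\end{algorithmic}
\hrule
\end{Algorithm}

For $u=0$ we recover~\eqref{oldcore}. The fibers may be selected by pivoted QR, as in~\cite{Beg}, or by any other method.

\subsection{Error analysis}

Theorem~\ref{tm:upper} converts CX approximations of the unfoldings into a bound on the guaranteed error.

\begin{Theorem}\label{tm:upper}
Let $A_{(i)}=C_iX_i+E_i$, $1\leq i\leq t$. Then the representation computed by Algorithm~\ref{alg} satisfies
$$e_u\leq\sqrt2\Big(\sum_{i=1}^t\|E_i\|_F^2+\sum_{j=t+1}^d\tau_j^2\Big)^{1/2}+\sqrt2\Big(u\prod_{i=1}^t\|C_i\|_2\|X_i\|_F\Big)^{1/t}.$$
\end{Theorem}

\begin{proof}
The products $\|C_i\|_2\|X_i\|_F$ are not affected by the normalization $\|C_i\|_2=1$. Complete each $Q_i$ to an orthogonal matrix, assign the singular value zero to the new columns, and extend $\calG$ accordingly. Let
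$$\calB=\calA\times_{t+1}U_{t+1}U_{t+1}^T\cdots\times_dU_dU_d^T.$$
By orthogonality, and because all factors have spectral norm one,
$$\|\calA-\hat\calA\|_F^2=\|\calA-\calB\|_F^2+\sum_{\sigma_\bk<u}g_\bk^2, \qquad \mu(\calS)^2\leq\|\calS\|_F^2=\sum_{\sigma_\bk\geq u}\frac{g_\bk^2}{\sigma_\bk^2}.$$
It follows from~\eqref{twosided} that
\begin{equation}\label{Phi}
e_u^2\leq2\big(\|\calA-\calB\|_F^2+\Phi\big), \quad \text{where } \Phi=\sum_\bk g_\bk^2\min\Big\{1,\frac u{\sigma_\bk}\Big\}^2.
\end{equation}
This relation holds for any matrices $U_j$ with orthonormal columns.

By continuity we may assume that all $X_i$ are nonzero. Set
$$\xi=\Big(u\prod_{i=1}^t\|X_i\|_F\Big)^{1/t}, \qquad \eta_i=\frac{\xi}{\|X_i\|_F},$$
so that $\eta_1\cdots\eta_t=u$. The inequality between the arithmetic and geometric means gives
$$\min\Big\{1,\frac u{\sigma_\bk}\Big\}^2\leq\min\Big\{1,\prod_{i=1}^t\Big(\frac{\eta_i}{\sigma_{k_i}(C_i)}\Big)^{2/t}\Big\}\leq\sum_{i=1}^t\min\Big\{1,\frac{\eta_i^2}{t\,\sigma_{k_i}^2(C_i)}\Big\}.$$
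Let $D_i$ be the diagonal matrix with the entries $\min\{1,\eta_i/(\sqrt t\,\sigma_l(C_i))\}$, $1\leq l\leq n_i$. Then $\|D_i\|_2\leq1$ and $\|D_iQ_i^TC_i\|_2\leq\eta_i/\sqrt t$. Therefore,
$$\Phi\leq\sum_{i=1}^t\|D_iQ_i^T(C_iX_i+E_i)\|_F^2\leq\sum_{i=1}^t\Big(\|E_i\|_F+\frac\xi{\sqrt t}\Big)^2.$$
We insert this and~\eqref{hosvd} into~\eqref{Phi} and apply the triangle inequality in $\R^d$.
\end{proof}

With a suitable selection, the bound depends neither on the size of the tensor nor on the conditioning of its fibers.

\begin{Corollary}\label{cor:upper}
For every $\calA$ and all ranks $r_1,\ldots,r_d$ one can select at most $4r_i$ fibers in each mode $i\leq t$ such that Algorithm~\ref{alg} gives
$$e_u\leq3\sqrt2\Big(\sum_{j=1}^d\tau_j^2\Big)^{1/2}+4(r_1\cdots r_t)^{1/(2t)}\,u^{1/t}\|\calA\|_F.$$
\end{Corollary}

\begin{proof}
We use the sparsification result~\cite[Lemma~3.6]{BDM}. Let $v_1,\ldots,v_N\in\R^r$ satisfy $\sum_lv_lv_l^T=I$, let $\beta_1,\ldots,\beta_N\geq0$, and let $m>r$ be an integer. Then there are weights $w_l\geq0$, at most $m$ of them nonzero, such that
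$$\lambda_{\min}\Big(\sum_lw_lv_lv_l^T\Big)\geq\big(1-\sqrt{r/m}\big)^2, \qquad \sum_lw_l\beta_l\leq\sum_l\beta_l.$$
(For $m\geq N$ one takes $w_l=1$.)

Fix $i\leq t$ and write $A=A_{(i)}$ and $r=\min\{r_i,\operatorname{rank}A\}$. Let $V$ contain the leading $r$ right singular vectors of $A$, and let $E=A-AVV^T$. We apply the lemma to the rows of $V$, with $m=4r$ and
$$\beta_l=\frac{\|A(:,l)\|_2^2}{\|A\|_F^2}+\frac{\|E(:,l)\|_2^2}{\|E\|_F^2},$$
where the second term is omitted if $E=0$. Let $W$ consist of the nonzero columns of $\operatorname{diag}(\sqrt{w_l})$, and set $C_i=AW$ and $X_i=(V^TW)^+V^T$. Then
$$\|C_i\|_F^2\leq2\|A\|_F^2, \quad \|EW\|_F^2\leq2\tau_i^2, \quad \|X_i\|_2\leq2, \quad \|X_i\|_F\leq2\sqrt r.$$
Since $V^TW$ has full row rank, $A-C_iX_i=E-EWX_i$. The two terms on the right have orthogonal row spaces, so $\|A-C_iX_i\|_F^2\leq9\tau_i^2$. The claim now follows from Theorem~\ref{tm:upper}.
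\end{proof}

\subsection{Lower bounds}

The rounding term in Corollary~\ref{cor:upper} is sharp in $u$, $t$, and the rank simultaneously. Using more fibers does not improve it.

\begin{Theorem}\label{tm:sharp}
Let $2\leq t\leq d$, $r\geq3$, and $0<u<1$. Then
$$\frac16\min\big\{1,\sqrt r\,u^{1/t}\big\}\leq\sup_\calA\varepsilon_t(\calA,u)\leq\min\big\{1,\sqrt{2r}\,u^{1/t}\big\},$$
where the supremum is taken over all nonzero tensors of order $d$ and multilinear rank at most $(r,\ldots,r)$.
\end{Theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{tm:upper} with $C_i=A_{(i)}$ and $X_i=A_{(i)}^+A_{(i)}$.

For the lower bound, let $m$ be the largest power of two such that $n=2m+1\leq r$. Then $m\geq r/4$. The Rudin--Shapiro polynomials~\cite{Rud} provide signs $a_1,\ldots,a_m\in\{-1,1\}$ such that
\begin{equation}\label{RS}
\Big|\sum_{k=1}^ma_kz^k\Big|\leq\sqrt{2m} \quad \text{for } |z|=1.
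\end{equation}
Choose $w_k\in\C$ with $w_k^{t-1}=a_k$, and set $\sigma=u^{1/t}$ and $\zeta=e^{2\pi\iu/n}$. Define an $n\times\cdots\times n$ tensor, with indices modulo $n$, by
$$\calA(x_1,\ldots,x_d)=f(x_1+\cdots+x_t), \qquad f(x)=1+2\sigma\re\sum_{k=1}^mw_k\zeta^{kx}.$$
We have $\rms(\calA)^2=1+2m\sigma^2$. The fibers in the first $t$ modes are the shifts of $f$, and each of them has mean one.

Take any $t$-hybrid representation, with unscaled fibers, and let $\epsilon=n^{-d/2}e_u$. With $x'=(x_{t+1},\ldots,x_d)$ and $\alpha$ running over the first $t$ indices of the core, we can write
$$\hat\calA(x)=\sum_\alpha s_\alpha(x')\prod_{i=1}^tf(x_i+y_{i,\alpha_i}),$$
where $s_\alpha(x')$ are the entries of $\calS\times_{t+1}U_{t+1}\cdots\times_dU_d$. Let $\bar s_\alpha$ be the mean of $s_\alpha$. Form $\calD$ by multiplying each subtensor $\calS(\alpha,:)$ by the sign of $\bar s_\alpha$. Then $|\calD|\leq|\calS|$, and the mean of the entries of $\Psi(\calD)$ is $\sum_\alpha|\bar s_\alpha|$. By~\eqref{twosided},
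\begin{equation}\label{l1}
\sum_\alpha|\bar s_\alpha|\leq\epsilon/u.
\end{equation}

Consider the linear functional
$$\Lambda(\calX)=n^{-d}\sum_x\calX(x)\sum_{k=1}^mw_k^{-1}\zeta^{-k(x_1+\cdots+x_t)}.$$
The orthogonality of characters gives $|\Lambda(\calX)|\leq\sqrt m\rms(\calX)$, $\Lambda(\calA)=m\sigma$, and
$$\Lambda(\hat\calA)=\sum_\alpha\bar s_\alpha\,\sigma^t\sum_{k=1}^ma_k\zeta^{k(y_{1,\alpha_1}+\cdots+y_{t,\alpha_t})}.$$
From~\eqref{RS}, \eqref{l1}, and $\sigma^t=u$ we get $|\Lambda(\hat\calA)|\leq\sqrt{2m}\,\epsilon$. Hence,
$$m\sigma\leq|\Lambda(\calA-\hat\calA)|+|\Lambda(\hat\calA)|\leq(1+\sqrt2)\sqrt m\,\epsilon.$$
The function $q/\sqrt{1+2q^2}$ is increasing and $\sqrt m\,\sigma\geq\frac12\min\{1,\sqrt r\,\sigma\}$. Therefore,
$$\frac{e_u}{\|\calA\|_F}\geq\frac{1}{1+\sqrt2}\cdot\frac{\sqrt m\,\sigma}{\sqrt{1+2m\sigma^2}}\geq\frac{\min\{1,\sqrt r\,\sigma\}}{(1+\sqrt2)\sqrt6},$$
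and the last denominator is smaller than $6$.
\end{proof}

The guaranteed error allows the least favorable rounding. One could hope to do better by choosing the floating-point entries of the core jointly, so that their errors cancel. The next theorem shows that this does not change the exponent. Let
$$\F=\{m2^l : m,l\in\mathbb Z,\ |m|<2^p\}, \qquad u=2^{-p},$$
be the binary floating-point numbers with $p$ digits and an unbounded exponent range. Let $\Gamma=\{-1,1\}^2$, with entrywise multiplication. For an integer $N$ we define a $4\times\cdots\times4$ tensor, with indices in $\Gamma$, by
\begin{equation}\label{example}
\calA(x_1,\ldots,x_d)=f(x_1x_2\cdots x_t), \qquad f(v,w)=N+1+Nv+Nw+vw.
\end{equation}
Its entries take the values $3N+2$, $N$, and $2-N$.

\begin{Theorem}\label{tm:float}
Let $2\leq t\leq d$ and $N\geq\max\{16,t,6u^{-1/t}\}$. Consider any representation~\eqref{hybrid} of the tensor~\eqref{example} in which each $C_i$ consists of pairwise different unscaled fibers, each $U_j$ is a real matrix with orthonormal columns, and the entries of $\calS$ belong to $\F$. Then
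$$\|\calA-\hat\calA\|_F\geq\frac1{8N}\|\calA\|_F.$$
\end{Theorem}

\begin{proof}
Let $\calA_0$ be the tensor~\eqref{example} for $d=t$. We first show that
\begin{equation}\label{line}
\|\lambda\calA_0-\calS\times_1C_1\cdots\times_tC_t\|_F\geq\frac{|\lambda|}{8N}\|\calA_0\|_F
\end{equation}
for every $\lambda\in\R$ and every core $\calS$ of order $t$ with entries in $\F$. We may assume that $\lambda\neq0$. Padding $\calS$ with zeros, we may also assume that each $C_i$ contains all four fibers $x\mapsto f(xy)$, $y\in\Gamma$.

The characters of $\Gamma$ are $\chi_0=1$, $\chi_1=v$, $\chi_2=w$, $\chi_3=vw$, and
$$f=\sum_{k=0}^3a_k\chi_k, \qquad (a_0,a_1,a_2,a_3)=(N+1,N,N,1).$$
For $\bk\in\{0,1,2,3\}^t$ set
$$a_\bk=\prod_{i=1}^ta_{k_i}, \qquad \chi_\bk(y)=\prod_{i=1}^t\chi_{k_i}(y_i), \qquad \hat s_\bk=\sum_{y\in\Gamma^t}\calS(y)\chi_\bk(y).$$
In the basis $\chi_\bk$, the tensor $\calS\times_1C_1\cdots\times_tC_t$ has the coefficients $a_\bk\hat s_\bk$. The coefficient of $\calA_0$ is $a_k$ if $\bk=(k,\ldots,k)$, and zero otherwise. In particular, $\rms(\calA_0)\leq2N$. If~\eqref{line} fails, then
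\begin{equation}\label{coef}
\frac{\hat s_\bk}\lambda=\frac{\delta_\bk}{a_\bk}+\begin{cases}a_k^{1-t}, & \bk=(k,\ldots,k),\\ 0, & \text{otherwise},\end{cases} \qquad \text{with } \sum_\bk\delta_\bk^2<\frac1{16}.
\end{equation}

This forces all entries of the core to be large. Indeed, $4^t\calS(y)=\sum_\bk\hat s_\bk\chi_\bk(y)$, and the term $a_3^{1-t}=1$ dominates. By the Cauchy--Schwarz inequality and $N\geq\max\{16,t\}$,
$$4^t\Big|\frac{\calS(y)}\lambda\Big|\geq1-3N^{1-t}-\frac14\Big(1+\frac3{N^2}\Big)^{t/2}\geq1-\frac3{16}-\frac{e^{3/32}}4>\frac12.$$
Let $l$ be the integer with $2^l\leq4^{-t}|\lambda|/2<2^{l+1}$. Every element of $\F$ of modulus at least $2^l$ is an integer multiple of $h=2^{l+1-p}$. Thus, all entries of $\calS$ are multiples of $h$, and $2h>4^{-t}u|\lambda|$. Since characters take the values $\pm1$, the difference
$$\Delta=\hat s_{(1,\ldots,1)}-\hat s_{(0,\ldots,0)}$$
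is a multiple of $2h$.

On the other hand, by~\eqref{coef}, $\Delta/\lambda$ is within $N^{-t}/2$ of $N^{1-t}-(N+1)^{1-t}$, and
$$\frac{N^{-t}}2<\frac{N^{1-t}}{N+1}\leq N^{1-t}-(N+1)^{1-t}\leq(t-1)N^{-t}.$$
Hence, $0<\Delta/\lambda<tN^{-t}$. It follows that $4^{-t}u<tN^{-t}$, that is,
$$N<4t^{1/t}u^{-1/t}<6u^{-1/t}.$$
This contradiction proves~\eqref{line}, and with it the case $d=t$.

For $d>t$ we have $\calA=\calA_0\otimes\mathbf 1$, where $\mathbf 1$ is the vector of ones indexed by the last $d-t$ modes. The columns $q_\beta$ of $U_d\otimes\cdots\otimes U_{t+1}$ are orthonormal. With $\lambda_\beta=q_\beta^T\mathbf 1$,
\begin{align*}
\|\calA-\hat\calA\|_F^2 & =\Big(\|\mathbf 1\|_2^2-\sum_\beta\lambda_\beta^2\Big)\|\calA_0\|_F^2 \\
& \quad +\sum_\beta\|\lambda_\beta\calA_0-\calS(:,\beta)\times_1C_1\cdots\times_tC_t\|_F^2.
\end{align*}
It remains to apply~\eqref{line} to each term of the last sum.
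\end{proof}

For a fixed $t$ and a small $u$, the smallest admissible $N$ gives a relative error of at least $u^{1/t}/49$. The example from the introduction is $d=t=6$, $p=53$, $N=2737$. Repeated columns are excluded in Theorem~\ref{tm:float} because they allow one coefficient to be split over several floating-point numbers, which amounts to a higher precision. The upper bounds hold under the same restriction, since merging equal columns does not increase $e_u$.

\section{Function-related tensors}\label{sec:function}

The tensors in the previous lower bounds were constructed for a given $u$. Now we fix a function and sample it. For $b\geq0$ let
$$\calH_{b,n}(x_1,\ldots,x_d)=\frac1{b+x_1+\cdots+x_d}, \qquad x_j\in\Big\{\frac1n,\frac2n,\ldots,1\Big\}.$$
Up to the factor $n$, which does not affect $\varepsilon_t$, $\calH_{0,n}$ is the Hilbert tensor. It is a standard example of a compressible tensor~\cite{ST}. For a fixed $n$ an exact representation exists and $\varepsilon_t=O(u)$, with a constant depending on $n$. To describe fine grids, we let $n$ grow at least like a power of the number of digits.

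\begin{Theorem}\label{tm:function}
Let $d\geq3$, $2\leq t\leq d$, and $b\geq0$. Set $\gamma=1/2$ if $b=0$. If $b>0$, set
\begin{equation}\label{gamma}
\gamma=\frac{J(1/t)}{J(1)}, \qquad J(x)=\int_0^x\frac{ds}{\sqrt{s(1-s)(1+bs)\big(d-1+b(1-s)\big)}}.
\end{equation}
Then for every $\nu>0$ there is $u_0>0$ such that
$$u^{\gamma+\nu}\leq\varepsilon_t(\calH_{b,n},u)\leq u^{\gamma-\nu} \quad \text{for all } 0<u\leq u_0 \text{ and } n\geq\log^3(1/u).$$
The upper bound is attained with $O(\log(1/u))$ fibers in each of the first $t$ modes if $b>0$, and with $O(\log(1/u)\log n)$ fibers if $b=0$.
\end{Theorem}

It follows from~\eqref{gamma} that
$$\lim_{b\to0^+}\gamma=\frac2\pi\arcsin\frac1{\sqrt t}.$$
For $t=2,3,4$ this limit is $1/2$, $0.3918\ldots$, and $1/3$. Hence, for $t\geq3$ the exponent is discontinuous at $b=0$, and the smooth function with a small $b>0$ loses more digits than the singular one.

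The proof relates the size of the core to the analytic continuation of the function. The same principle governs the growth of coefficients in the method of fundamental solutions~\cite{BB}. We use the following classical facts.
\begin{itemize}
\item[(F1)] Let $\mathcal E_\rho$ be the open ellipse with foci $\pm1$ and the sum of semiaxes $\rho>1$. If a function is holomorphic and bounded by $M$ in $\mathcal E_\rho^m$, then its Chebyshev coefficients satisfy $|a_\bk|\leq2^mM\rho^{-|\bk|}$, where $|\bk|=k_1+\cdots+k_m$. This is~\cite[Theorem~8.1]{Tre} applied in each variable.
\item[(F2)] (Markov's inequality.) A polynomial $P$ of degree $k$ satisfies $\max|P'|\leq k^2\max|P|$ on $[-1,1]$.
\item[(F3)] (Two-constants theorem~\cite{Ran}.) Let $g$ be holomorphic in a domain bounded by finitely many arcs, and continuous on its closure in the Riemann sphere. If $|g|\leq M_1$ on a part of the boundary with harmonic measure $\beta$ at $z$, and $|g|\leq M_0$ on the rest, then $|g(z)|\leq M_0^{1-\beta}M_1^\beta$.
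\end{itemize}

In the rest of this section $u$ is small, $L=\log(1/u)$, and $n\geq L^3$. The letter $K$ denotes constants that do not depend on $u$, $n$, or the representation. We write $x\lesssim y$ if $x\leq KL^Ky$. The fibers of $\calH_{b,n}$ are the samples of
$$c_y(x)=\frac1{x+y}, \qquad y\in Y_n=\Big\{b+\frac ln : d-1\leq l\leq(d-1)n\Big\}.$$
We set $Y=[b,b+d-1]$. The poles of all fibers lie in the interval $F=-Y$.

\begin{Lemma}\label{lm:cube}
Let $B\subset\R^m$ be a compact cube and let $D\subset\C^m$ be an open set containing $B$. There is $K$, depending only on $B$ and $D$, with the following property. If $g$ is holomorphic and bounded by $M$ in $D$, and $\max_B|g|\geq uM$, then $|g|\geq\frac12\max_B|g|$ on a cube in $B$ with the side $1/(KL^2)$.
\end{Lemma}

\begin{proof}
After scaling, $B=[-1,1]^m$, $\max_B|g|=1$, and $\mathcal E_\rho^m\subset D$ for some $\rho>1$. By (F1), there is a polynomial $P$ of degree $O(L)$ with $|g-P|\leq uM/8\leq1/8$ on $B$. By (F2), its partial derivatives are $O(L^2)$ on $B$. Take a cube in $B$ with the side $1/(KL^2)$ that contains a point where $|g|=1$. For a large $K$, $P$ varies by at most $1/4$ on this cube, so $g$ varies by at most $1/2$.
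\end{proof}

\subsection{Upper bound for $b>0$}\label{sec:upperb}

We start by identifying $\gamma$ as a harmonic measure. Let $w$ map $\hat\C\setminus([0,1]\cup F)$ conformally onto an annulus $1<|w|<\rho$, so that $[0,1]$ corresponds to the inner circle and $w>0$ on the gap $(-b,0)$. The function $\omega=\log|w|/\log\rho$ is harmonic, and it extends continuously by $0$ to $[0,1]$ and by $1$ to $F$. Since $\log w$ maps the upper half-plane onto a rectangle, the Schwarz--Christoffel formula gives
$$\frac{(\log w)'(z)}{\log\rho}=-\frac c{\sqrt{P(z)}}, \qquad P(z)=(-z)(1-z)(z+b)(z+b+d-1),$$
where $c>0$ and the root is positive on the gap. The substitution $z=-bs$ shows that
\begin{equation}\label{omega}
\omega(-b/t)=\gamma.
\end{equation}
The values of $w$ on the two sides of $[0,1]$ are complex conjugates of modulus one. Therefore, $\psi=(w+1/w)/2$ extends to a conformal map of $\hat\C\setminus F$ onto $\mathcal E_\rho$. It maps $[0,1]$ onto $[-1,1]$, and $\Omega_\theta=\{\omega<\theta\}$ onto $\mathcal E_{\rho^\theta}$, for $0<\theta<1$.

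We claim that
\begin{equation}\label{halfplane}
\Omega_\gamma\subset\{z\in\C : \re z>-b/t\}.
\end{equation}
Let $a=b/t$ and $z=-a+\iu y$, $y\geq0$. Since $t\geq2$, we have $a\leq b-a$. Thus,
$$\arg P(z)=\arctan\frac y{b-a}-\arctan\frac ya+\arctan\frac y{d-1+b-a}-\arctan\frac y{1+a}$$
belongs to $(-\pi,0]$, and $\partial\omega/\partial y=c\im P(z)^{-1/2}\geq0$. By~\eqref{omega} and symmetry, $\omega\geq\gamma$ on the whole line $\re z=-b/t$, including the point $\infty$. The set $\Omega_\gamma$ is connected and contains $[0,1]$, which proves~\eqref{halfplane}.

Fix $0<\theta<\gamma$. Let $\chi(z)=((z+b)(z+b+d-1))^{-1/2}$ be the branch on $\hat\C\setminus F$ that is positive on $[0,1]$, and set
$$\varphi_l(z)=\chi(z)T_l(\psi(z)), \quad l\geq0,$$
where $T_l$ is the Chebyshev polynomial. By~\eqref{halfplane}, the closure of $\Omega_\theta$ is a compact subset of the half-plane $\re z>-b/t$. Hence, the reciprocal of $(b+s+z_1+\cdots+z_t)\prod_i\chi(z_i)$ is holomorphic and bounded in $\Omega_\theta^t$, uniformly for $s\geq0$. We apply (F1) in the variables $\psi(z_i)$ and obtain, on $[0,1]^t$,
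\begin{equation}\label{series}
\frac1{b+s+x_1+\cdots+x_t}=\sum_{\bk\geq0}a_\bk(s)\prod_{i=1}^t\varphi_{k_i}(x_i), \qquad |a_\bk(s)|\leq K\rho^{-\theta|\bk|}.
\end{equation}
The coefficients are real, and $|\varphi_l|\leq K$ on $[0,1]$ for all $l$.

Next, we express $\varphi_l$ by fibers. It vanishes at $\infty$ and satisfies $|\varphi_l|\leq\rho^l|\chi|$ outside $F$. We collapse the contour in Cauchy's formula onto $F$. Since $\int_F|\chi|=\pi$, this gives a real density $\kappa_l$ such that
\begin{equation}\label{cauchy}
\varphi_l(x)=\int_Yc_y(x)\kappa_l(y)\,dy, \qquad \int_Y|\kappa_l(y)|\,dy\leq\rho^l.
\end{equation}
Choose $m=\lceil KL\rceil$ points $y_1,\ldots,y_m\in Y_n$ that maximize the modulus of the Vandermonde determinant. By Cramer's rule, their Lagrange polynomials $\ell_j$ are bounded by $1$ on $Y_n$. By (F2) and $n\geq L^3$, they are bounded by $2$ on $Y$. If $y_0$ is the midpoint of $Y$, then the series
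\begin{equation}\label{geometric}
c_y(x)=\sum_{l\geq0}\frac{(y_0-y)^l}{(x+y_0)^{l+1}}
\end{equation}
converges geometrically, uniformly for $x\in[0,1]$ and $y\in Y$. Interpolation reproduces its first $m$ terms. Thus, if the constant in $m$ is large enough, $|c_y-\sum_j\ell_j(y)c_{y_j}|\leq u$ on $[0,1]$. Together with~\eqref{cauchy}, this yields
\begin{equation}\label{replace}
\Big|\varphi_l-\sum_{j=1}^mv_{jl}c_{y_j}\Big|\leq u\rho^l \ \text{ on } [0,1], \qquad \sum_{j=1}^m|v_{jl}|\leq2m\rho^l,
\end{equation}
where $v_{jl}=\int_Y\ell_j\kappa_l$.

In~\eqref{series} we put $s=x_{t+1}+\cdots+x_d$, keep the terms with $\rho^{|\bk|}\leq1/u$, and replace each $\varphi_l$ by the sum from~\eqref{replace}. This is a $t$-hybrid representation with $m$ fibers per mode and $U_j=I$. In every entry, the omitted terms contribute at most
$$K\sum_{\rho^{|\bk|}>1/u}\rho^{-\theta|\bk|}\lesssim u^\theta.$$
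Since the fibers are bounded by $1/b$, the replacement~\eqref{replace} and the perturbation of the core each contribute at most
$$Km^tu\sum_{\rho^{|\bk|}\leq1/u}\rho^{(1-\theta)|\bk|}\lesssim u^\theta.$$
The entries of $\calH_{b,n}$ are at least $1/(b+d)$, so $\varepsilon_t\lesssim u^\theta$. This proves the upper bound, because $\theta<\gamma$ was arbitrary. \qed

\subsection{Upper bound for $b=0$}

Let $\calA=\calH_{0,n}/n$, and let $H$ be the $n\times n$ matrix of its fibers $\calA(:,j,1,\ldots,1)$, so that $h_{ij}=1/(i+j+d-2)$. By symmetry, these are fibers in every mode. With $\phi(x)=(1,x,\ldots,x^{n-1})^T$ we have
\begin{equation}\label{moments}
\calA=\int_0^1\phi(x)^{\otimes d}x^{d-1}\,dx, \qquad H=\int_0^1\phi(x)\phi(x)^Tx^{d-1}\,dx.
\end{equation}
The matrix $H$ is positive definite, and $1/d\leq\|H\|_2\leq\pi$ by Hilbert's inequality. We use Algorithm~\ref{alg} with $C_i=C=H/\|H\|_2$ and $U_j=I$. The singular values of $C$ are at most one, so
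$$\prod_{i=1}^t(\sigma_{k_i}(C)+u)\leq2^t\max\{\sigma_\bk,u\}.$$
Since $\min\{1,u/\sigma_\bk\}^2\leq u/\max\{\sigma_\bk,u\}$, relation~\eqref{Phi} gives
\begin{equation}\label{half}
e_u^2\leq2^{t+1}u\,\|\calA\times_1\Theta\cdots\times_t\Theta\|_F^2, \qquad \Theta=(C+uI)^{-1/2}.
\end{equation}

Fix $x\in[0,1]$ and let $\delta=\delta(x)=\max\{1-x,1/n\}$. We claim that
\begin{equation}\label{leverage}
\|\Theta\phi(x)\|_2^2\lesssim1/\delta.
\end{equation}
In the disc $|z-x|<\delta/2$ we have $|z|\leq1-\delta/2$ if $\delta=1-x$, and $|z|\leq1+1/(2n)$ if $\delta=1/n$. In both cases $\|\phi(z)\|_2^2\leq3/\delta$. For $v\in\R^n$ we apply Lemma~\ref{lm:cube}, after an affine change of the variable, to $g(z)=v^T\phi(z)$, this disc, and an interval in $[0,1]$ of length $\delta/4$ with an endpoint $x$. It follows that either $g(x)^2\leq3u^2\|v\|_2^2/\delta$, or $|g|\geq|g(x)|/2$ on a subinterval $I'$ of length $\delta/(KL^2)$. In the second case, $\int_{I'}z^{d-1}dz\gtrsim\delta$. Indeed, if $\delta\geq1/2$, the integral is at least $|I'|^d/d\gtrsim1$, and if $\delta<1/2$, then $I'\subset[3/8,1]$. Thus, in either case,
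$$\delta\,g(x)^2\lesssim v^THv+u^2\|v\|_2^2\lesssim v^T(C+uI)v.$$
The choice $v=\Theta^2\phi(x)$ proves~\eqref{leverage}.

Using~\eqref{moments}, \eqref{leverage}, $\|\phi(x)\|_2^2\leq3/\delta$, and $d\geq3$, we get
$$\|\calA\times_1\Theta\cdots\times_t\Theta\|_F\lesssim\int_0^1\delta(x)^{-d/2}dx\leq3n^{d/2-1}\leq3d\|\calA\|_F.$$
By~\eqref{half}, $e_u\lesssim\sqrt u\,\|\calA\|_F$.

It remains to reduce the number of fibers. Split the shifts $y$ of the $n$ fibers into $O(\log n)$ groups, each contained in an interval of the form $[y_*,2y_*]$. In every group with more than $m=\lceil KL\rceil$ elements choose $m$ points $y_j$ that maximize the modulus of the Vandermonde determinant. For $y$ in this group, $|\ell_j(y)|\leq1$ and $c_{y_j}\leq2c_y$. The series~\eqref{geometric} with $y_0=3y_*/2$ gives
$$\Big|c_y-\sum_j\ell_j(y)c_{y_j}\Big|\leq(1+2m)3^{-m}c_y\leq uc_y.$$
We replace each fiber by this interpolant. As all factors are nonnegative, $\mu(\calS)=\|\Psi(|\calS|)\|_F$. Hence, the replacement changes $\hat\calA$ by at most $Ku\mu(\calS)$ in norm, and it increases $\mu$ at most $(2m)^t$ times. By~\eqref{twosided}, the bound $e_u\lesssim\sqrt u\,\|\calA\|_F$ is preserved. \qed

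\subsection{Lower bounds}

Take any $t$-hybrid representation of $\calH_{b,n}$, $b\geq0$, and set
$$\epsilon=\max\{u,\,n^{-d/2}e_u\}.$$
Since $d\geq3$, we have $\rms(\calH_{b,n})^2\leq\int_{[0,1]^d}(x_1+\cdots+x_d)^{-2}dx<\infty$. Also, $\gamma<1$. Therefore, it is enough to prove that
\begin{equation}\label{goal}
\epsilon\gtrsim u^\theta \quad \text{for every fixed } \theta\in(\gamma,1).
\end{equation}
The next lemma turns the representation into a holomorphic function that is small at real points and at most $1/u$ times larger away from the poles.

\begin{Lemma}\label{lm:h}
Fix $\eta>0$, a compact set $Z\subset\C\setminus F$, and a compact interval $B\subset[0,1]\setminus F$ of positive length. There are $s\in[0,\eta]$ and a linear combination $R(z)$ of the products $c_{y_1}(z_1)\cdots c_{y_t}(z_t)$, $y_i\in Y$, such that
$$h(z)=1-(b+s+z_1+\cdots+z_t)R(z)$$
satisfies $|h|\lesssim\epsilon$ on $B^t$ and $|h|\lesssim\epsilon/u$ on $Z^t$.
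\end{Lemma}

\begin{proof}
Let $x=(x_1,\ldots,x_t)$ and $x'=(x_{t+1},\ldots,x_d)$. As in the proof of Theorem~\ref{tm:sharp}, the approximation has the entries
$$R_{x'}(x)=\sum_\alpha s_\alpha(x')c_\alpha(x),$$
where $c_\alpha$ is a product of $t$ fibers. The mean $\bar c_\alpha$ of $c_\alpha$ over the grid is at least $(b+d)^{-t}$. Given $\delta_\alpha\in[-1,1]$, form $\calD$ by multiplying $\calS(\alpha,:)$ by $\delta_\alpha(b+d)^{-t}/\bar c_\alpha$. Then $\rms(\Psi(\calD))\leq\epsilon/u$ by~\eqref{twosided}. Averaging $\Psi(\calD)$ over $x$, we obtain
\begin{equation}\label{signs}
\rms\Big(\sum_\alpha\delta_\alpha s_\alpha\Big)\leq(b+d)^t\epsilon/u.
\end{equation}
With an additional factor $2$, the same holds for complex $\delta_\alpha$ with $|\delta_\alpha|\leq1$.

Choose bounded open sets $D_1,D_2$ such that $Z\cup B\subset D_1$, $\overline{D_1}\subset D_2$, and $\overline{D_2}\cap F=\emptyset$. On $D_2^t$ we have $|c_\alpha|\leq K$. By~\eqref{signs} and~\eqref{twosided}, the mean over $x'$ of
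\begin{equation}\label{both}
\rms\big(\calH_{b,n}(\cdot,x')-R_{x'}\big)^2+u^2\int_{D_2^t}|R_{x'}|^2
\end{equation}
is at most $K\epsilon^2$. Here the integral is taken with respect to the volume in $\C^t$. The grid points $x'$ with $s=x_{t+1}+\cdots+x_d\leq\eta$ form at least a fixed positive fraction of all grid points. Hence, for one of them~\eqref{both} is at most $K\epsilon^2$, with a larger $K$. We take $R=R_{x'}$. If $t=d$, there is nothing to choose and $s=0$.

The mean value inequality for holomorphic functions gives $|R|\leq K\epsilon/u$ on $D_1^t$. Since $\epsilon\geq u$, we also have $|h|\leq M=K\epsilon/u$ there. On the grid,
$$h=(b+s+x_1+\cdots+x_t)\big(\calH_{b,n}(\cdot,x')-R\big),$$
so $\rms(h)\leq K\epsilon$. By Lemma~\ref{lm:cube}, either $\max_{B^t}|h|<uM=K\epsilon$, or $|h|\geq\frac12\max_{B^t}|h|$ on a cube with the side $1/(KL^2)$. Because $n\geq L^3$, this cube contains a fraction $\gtrsim1$ of the grid points. In both cases $\max_{B^t}|h|\lesssim\epsilon$.
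\end{proof}

The function $h$ equals one wherever $b+s+z_1+\cdots+z_t=0$. We restrict it to a complex curve through such a point and apply (F3). This gives
\begin{equation}\label{twoconst}
1\lesssim\epsilon^{1-\beta}(\epsilon/u)^\beta=\epsilon u^{-\beta}
\end{equation}
for a certain harmonic measure $\beta$. To prove~\eqref{goal}, it suffices to choose the curve so that $\beta\to\gamma$ as $\eta\to0$, uniformly in $s\in[0,\eta]$, and then to fix a sufficiently small $\eta$.

For $b>0$ we use the diagonal. Let $\omega$ be as in Section~\ref{sec:upperb}, and take $B=[0,1]$ and $Z=\{\omega=1-\eta\}$. For a small $\eta$ we have $\omega(\infty)<1-\eta$, so $Z$ is a compact subset of $\C\setminus F$. The function $g(z)=h(z,\ldots,z)$ is holomorphic in $\hat\C\setminus F$, and it equals one at $z_s=-(b+s)/t$. For a small $\eta$ this point lies in the domain $\{0<\omega<1-\eta\}$, whose boundary is $B\cup Z$. Thus, \eqref{twoconst} holds with $\beta=\omega(z_s)/(1-\eta)$, which tends to $\gamma$ by~\eqref{omega}.

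For $b=0$ we may assume that $t=2$, by~\eqref{monotone}. Take
$$B=[\eta,1], \qquad Z=\{z : \eta\leq|z|\leq1,\ |\arg z|\leq\pi-\eta\},$$
and consider $g(\zeta)=h(\sqrt\eta\,e^\zeta,\sqrt\eta\,e^{-\zeta})$ on the rectangle
$$|\re\zeta|\leq\tfrac12\log(1/\eta), \qquad 0\leq\im\zeta\leq\pi-\eta.$$
Both arguments of $h$ stay in $Z$, and on the lower side of the rectangle they belong to $B$. Moreover, $g(\zeta_s)=1$ for $\zeta_s=\iu\arccos(-s/(2\sqrt\eta))$. Hence, \eqref{twoconst} holds with $\beta$ equal to the harmonic measure of the other three sides at $\zeta_s$. As $\eta\to0$, the rectangles exhaust the strip $0<\im\zeta<\pi$ and $\zeta_s\to\iu\pi/2$. Therefore, $\beta\to1/2$. This completes the proof of Theorem~\ref{tm:function}. \qed

\section{Matrix case}\label{sec:matrix}

For $d=2$ there are two formats. The case $t=1$ is the hybrid approximation $CSV^T$ from~\cite{Beg}, where $V$ contains the leading right singular vectors, and the case $t=2$ is the CUR approximation. Let $A_k$ denote a best rank-$k$ approximation of $A$. Corollary~\ref{cor:upper} and Theorem~\ref{tm:float} give the following comparison.

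\begin{Corollary}\label{cor:matrix}
Let $A\in\R^{m\times n}$, $k\geq1$, and $u=2^{-p}$. There are a matrix $C$ of at most $4k$ columns of $A$, a matrix $R$ of at most $4k$ rows of $A$, and matrices $S$ and $U$ with entries in $\F$, such that
\begin{align*}
\|A-CSV^T\|_F & \leq6\|A-A_k\|_F+4\sqrt k\,u\,\|A\|_F, \\
\|A-CUR\|_F & \leq6\|A-A_k\|_F+4\sqrt{ku}\,\|A\|_F.
\end{align*}
On the other hand, let $N\geq\max\{16,6/\sqrt u\}$ be an integer and
$$A=\begin{bmatrix}3N+2&N&N&2-N\\ N&3N+2&2-N&N\\ N&2-N&3N+2&N\\ 2-N&N&N&3N+2\end{bmatrix}.$$
Then $\|A-CUR\|_F\geq\|A\|_F/(8N)$ for every set of columns $C$, every set of rows $R$, and every matrix $U$ with entries in $\F$.
\end{Corollary}

In double precision we can take $N=6\cdot10^8$, and the entries of this matrix are represented exactly. Each of its CUR approximations with a double precision middle factor has a relative error larger than $2\cdot10^{-9}$, while the hybrid approximation with $k=4$ has a relative error below $10^{-15}$. Thus, no method of computing an explicit middle factor can avoid the loss of about half of the digits. To retain them, one has to change the representation, as in~\cite{ADM,PN,Epp}, or keep the original fibers in only one mode.

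\end{document}
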